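# Limits of the effective rank guarantee for Tukey's median

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much symmetry does Tukey's median need to match the accuracy of the sample mean? Minsker and Shen proved that for Gaussian data in $\mathbb R^d$ with covariance $\Sigma$, and for many other elliptical laws, its Euclidean error is at most of order $\sqrt{\mathrm{tr}(\Sigma)/n}$. We show that this guarantee is unstable. For every large $d$ we construct smooth, centrally symmetric densities for which the error is of order $\sqrt{d\|\Sigma\|/n}$. They lie within an absolute constant factor of the normal density and are arbitrarily close to it in total variation. We then consider isotropic sub-Gaussian laws whose projections have enough mass near the origin and which are invariant under a given compact group containing $-I_d$. For linear images of these laws, the worst-case error has exact order $\sqrt{d\|\Sigma_\Gamma\|/n}$, where $\Sigma_\Gamma$ is the average of $\Sigma$ over the group. The lower bounds hold for fixed $d$ as $n\to\infty$, with constants independent of $d$, and they involve no outliers.

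## 1. Introduction

Let $X_1,\ldots,X_n\in\mathbb R^d$ be i.i.d. with empirical measure $P_n$, and write $H(z,v)=\{x:\langle x-z,v\rangle\ge0\}$. The empirical halfspace depth (Tukey, 1975; Donoho and Gasko, 1992) is
$$D_n(z)=\inf_{v\in S^{d-1}}P_nH(z,v).$$
Its maximizers form a compact convex set, whose barycenter $\widehat\mu_n$ is Tukey's median. We work in the model
$$X_i=\mu+\Sigma^{1/2}Z_i,\tag{1}$$
where $\Sigma$ is positive definite and $Z_i$ has the same law as $-Z_i$. By affine equivariance, $\widehat\mu_n-\mu=\Sigma^{1/2}\widehat\mu_n^Z$, where $\widehat\mu_n^Z$ is Tukey's median of $Z_1,\ldots,Z_n$.

Two kinds of guarantees are known. The first bounds $\|\widehat\mu_n^Z\|_2$ by a multiple of $\sqrt{d/n}$, and hence gives
$$\|\widehat\mu_n-\mu\|_2\lesssim\sqrt{d\|\Sigma\|/n}.\tag{2}$$
Chen, Gao and Ren (2018) proved this for elliptical laws. Zhu, Jiao and Steinhardt (2020) showed that central symmetry is enough, provided the one-dimensional projections have sufficient mass near the center. Bočinec and Nagy (2025) treat $\alpha$-symmetric laws, and Minsker and Yao (2026) obtain explicit constants for a Hodges–Lehmann version of the estimator.

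The second guarantee is due to Minsker and Shen (2024). For Gaussian data and $d+t\le cn$, they proved that with probability at least $1-2e^{-t}$,
$$\|\widehat\mu_n-\mu\|_2\le C\sqrt{\|\Sigma\|}\,\sqrt{\frac{r(\Sigma)+t}{n}},\qquad r(\Sigma)=\frac{\mathrm{tr}(\Sigma)}{\|\Sigma\|}.\tag{3}$$
They also extended (3) to a wide class of elliptical laws. The effective rank $r(\Sigma)$ can stay bounded as $d$ grows, so (3) can be better than (2) by a factor $\sqrt d$.

The proof of (3) uses the fact that the direction of $\widehat\mu_n^Z$ is uniform on the sphere, and its authors point out that the argument depends on spherical symmetry. The sample mean satisfies (3) whenever $Z$ is centered and sub-Gaussian. *Is spherical symmetry needed only for the proof, or does the estimator itself need it?*

We show that the estimator needs a large symmetry group, and we determine how large.

- By Theorem 2.1, the bound (2) cannot be improved even for smooth symmetric densities that are within a constant factor of the normal density and arbitrarily close to it in total variation. For such laws, one fixed coordinate of $\widehat\mu_n^Z$ can be as large as the whole vector, up to a constant.
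- Theorem 2.2 gives the worst-case error under any prescribed symmetry group containing $-I_d$. The rates (2) and (3) are its two extreme cases.

The closest lower bounds we know are those of Chen and Cherapanamjeri (2023) for affine equivariant estimators. They concern the Mahalanobis error under heavy tails or adversarial corruption. In our examples the tails are light, the sample is clean, and the Mahalanobis error has the usual order $\sqrt{d/n}$. We are not aware of an earlier counterexample to (3) under these conditions.

Our proofs start from the max–min limit of the depth process found by Nolan (1999), Bai and He (1999) and Massé (2002). The upper bound in Theorem 2.2 is a direct adaptation of Minsker and Shen's equivariance argument. The contribution of this paper is the lower bounds.

### 1.1. Notation

We write $\gamma$ for the standard normal density on $\mathbb R^d$, $\Phi$ for the standard normal distribution function, and $\angle(u,v)\in[0,\pi]$ for the angle between two vectors. The unit sphere of a subspace $E$ is $S(E)$, and $\Pi_E$ is the orthogonal projection onto $E$. The operator norm is $\|\cdot\|$, and $z_1=\langle z,e_1\rangle$. The letters $c,C$ denote positive absolute constants that may change from line to line.

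For random functions, $\Rightarrow$ means weak convergence in the uniform norm on every ball, with the conventions of van der Vaart and Wellner (1996).

## 2. Main results

All our examples are centrally symmetric and satisfy
$$\mathbb P\big(0<\langle Z,v\rangle<s\big)\ge s/20\quad\text{for all }v\in S^{d-1},\ s\in(0,1].\tag{4}$$
Under these two assumptions and for $d+t\le cn$, with probability at least $1-e^{-t}$ every deepest point $z$ of $Z_1,\ldots,Z_n$ satisfies
$$\|z\|_2\le C\sqrt{(d+t)/n}.\tag{5}$$

We recall the standard argument (Zhu, Jiao and Steinhardt, 2020, Theorem 3). Let $P$ be the law of $Z$, and let $\Delta_n$ be the supremum of $|P_nH-PH|$ over halfspaces $H$. If a deepest point $z$ has norm at least $s\in(0,1]$, then
$$\tfrac12-\Delta_n\le D_n(0)\le D_n(z)\le\tfrac12-\tfrac s{20}+\Delta_n.$$
Thus $s\le40\Delta_n$, and (5) follows from the Vapnik–Chervonenkis bound on $\Delta_n$.

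### 2.1. Distributions close to the normal law

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. For every $d\ge2$ and $\delta>0$, there is an even $C^\infty$ probability density $p$ on $\mathbb R^d$ such that*
$$\frac13\le\frac p\gamma\le C,\qquad\int|p-\gamma|\le\delta,\qquad\Big\|\int xx^Tp(x)\,dx-I_d\Big\|\le\delta,$$
*and i.i.d. samples from $p$ satisfy*
$$\liminf_{n\to\infty}\mathbb P\left(|\langle\widehat\mu_n^Z,e_1\rangle|\ge c\sqrt{\frac dn}\right)\ge1-\frac Cd.$$

The constants do not depend on $\delta$, and $p$ does not depend on $n$. The proof gives the same bound simultaneously for all deepest points, so a different tie-breaking rule would not help.

**Corollary 2.1** (Failure of the effective rank bound). *For every positive definite $\Sigma$ and every $\delta>0$, a rotation of the density in Theorem 2.1 gives, in model (1),*
$$\liminf_{n\to\infty}\mathbb P\left(\|\widehat\mu_n-\mu\|_2\ge c\sqrt{\frac{d\|\Sigma\|}n}\right)\ge1-\frac Cd.$$

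*Proof.* Rotate $e_1$ to a leading eigenvector of $\Sigma$ and use equivariance. ∎

For example, $\Sigma=\mathrm{diag}(1,1/d,\ldots,1/d)$ has $r(\Sigma)<2$. The sample mean then has error of order $n^{-1/2}$, while Tukey's median has error of order $\sqrt{d/n}$. By (5), no larger order is possible.

### 2.2. Distributions with a prescribed symmetry group

Let $\Gamma$ be a closed subgroup of the orthogonal group $O(d)$ with $-I_d\in\Gamma$. Let $\mathcal P(\Gamma)$ be the class of $\Gamma$-invariant laws that have identity covariance, satisfy (4), and obey
$$\mathbb E e^{\langle Z,u\rangle}\le e^{5\|u\|_2^2},\qquad u\in\mathbb R^d.$$
This class contains the standard normal law. Using the Haar probability measure on $\Gamma$, put
$$\Sigma_\Gamma=\int_\Gamma Q^T\Sigma Q\,dQ.$$

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that the following hold in model (1), for every $d\ge2$, every such $\Gamma$ and every positive definite $\Sigma$.*

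*(i) If the law of $Z$ belongs to $\mathcal P(\Gamma)$ and $n\ge Cd$, then*
$$\mathbb P\left(\|\widehat\mu_n-\mu\|_2\le C\sqrt{\frac{d\|\Sigma_\Gamma\|}n}\right)\ge0.9.$$

*(ii) There is a law in $\mathcal P(\Gamma)$, not depending on $n$, for which*
$$\liminf_{n\to\infty}\mathbb P\left(\|\widehat\mu_n-\mu\|_2\ge c\sqrt{\frac{d\|\Sigma_\Gamma\|}n}\right)\ge0.9.$$

The law in (ii) is a mixture of centered normal laws, one of which may be degenerate. The proof is in Section 3. Some special cases are as follows.

| Symmetry of $Z$ | $d\lVert\Sigma_\Gamma\rVert$ |
|---|---|
| all orthogonal maps | $\mathrm{tr}(\Sigma)$ |
| permutations and sign changes of coordinates | $\mathrm{tr}(\Sigma)$ |
| sign changes of coordinates | $d\max_i\Sigma_{ii}$ |
| central symmetry only | $d\lVert\Sigma\rVert$ |

**Corollary 2.2** (The symmetry required). *Let $k_\Gamma$ be the least dimension of a nonzero $\Gamma$-invariant subspace. Consider the numbers $A$ such that, for every $\Sigma$, every law in $\mathcal P(\Gamma)$ and all sufficiently large $n$,*
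$$\mathbb P\big(\|\widehat\mu_n-\mu\|_2\le A\sqrt{\mathrm{tr}(\Sigma)/n}\big)\ge0.9.$$
*Their infimum lies between $c\sqrt{d/k_\Gamma}$ and $C\sqrt{d/k_\Gamma}$.*

*Proof.* The matrix $\Sigma_\Gamma$ commutes with $\Gamma$, so its leading eigenspace is invariant. Hence $k_\Gamma\|\Sigma_\Gamma\|\le\mathrm{tr}(\Sigma_\Gamma)=\mathrm{tr}(\Sigma)$. Equality is approached as $\Sigma$ tends to the projection onto an invariant subspace of dimension $k_\Gamma$. Now apply Theorem 2.2. ∎

### 2.3. The limit of the depth process

From now on, $D_n$ is computed from $Z_1,\ldots,Z_n\sim P$. The deepest points, multiplied by $\sqrt n$, are the minimizers of
$$M_n(z)=\sqrt{2\pi n}\,\Big(\tfrac12-D_n(z/\sqrt n)\Big).$$

Suppose that $P$ has an even continuous density $p$, with $p/\gamma$ bounded and at least $1/3$. Let $f_P(v)$ be $\sqrt{2\pi}$ times the density of $\langle Z,v\rangle$ at zero. Let $G_P(v)$ be $\sqrt{2\pi}$ times the $P$-Brownian bridge evaluated at $H(0,v)$. This process has continuous odd paths. Then
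$$M_n\Rightarrow M_P,\qquad M_P(z)=\max_{v\in S^{d-1}}\big|G_P(v)-f_P(v)\langle z,v\rangle\big|.\tag{6}$$

This is the known limit mentioned in the introduction. To verify it, note that halfspaces form a Donsker class. By asymptotic equicontinuity, we may replace $H(z/\sqrt n,v)$ by $H(0,v)$ in the centered empirical process. The density of $\langle Z,v\rangle$ is jointly continuous in its argument and in $v$, so
$$\sqrt{2\pi n}\,\big(\tfrac12-PH(z/\sqrt n,v)\big)\to f_P(v)\langle z,v\rangle$$
uniformly in $v$ and bounded $z$. Oddness in $v$ accounts for the absolute value in (6).

The following form of the argmin theorem does not require a unique minimizer.

**Lemma 2.1.** *Suppose that $M_j\Rightarrow M$, where $M$ is continuous and tends to infinity at infinity. Suppose also that the sets $\arg\min M_j$ are bounded in probability. Then for every closed set $T$,*
$$\limsup_j\mathbb P(T\cap\arg\min M_j\ne\emptyset)\le\mathbb P(T\cap\arg\min M\ne\emptyset).$$

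*Proof.* Let $B$ be a closed ball that meets $T$. If $M_j$ has a minimizer in $T\cap B$, then $\inf_{T\cap B}M_j\le\inf_BM_j$. This condition is closed in the uniform norm on $B$. For $M$, it implies $T\cap\arg\min M\neq\emptyset$ whenever $\arg\min M\subset B$. Apply the portmanteau theorem and let $B$ increase to the whole space. ∎

For the standard normal law, $f_P\equiv1$, and $G_P$ is the centered Gaussian process $G=G^{(d)}$ with
$$\mathbb EG(u)G(v)=\arcsin\langle u,v\rangle,\qquad\mathbb E\big(G(u)-G(v)\big)^2=2\angle(u,v).$$
Define
$$N(z)=\max_{v\in S^{d-1}}\{G(v)-\langle z,v\rangle\},\qquad\psi(r)=\min_{\|z\|_2\le r}N(z).$$
Both functions are convex and $1$-Lipschitz, and $N(z)\ge\|z\|_2-N(0)$.

**Lemma 2.2.** *There are absolute constants $C,\beta>0$ such that the following hold for every $d\ge1$.*

*(i) The variable $\omega=\sup_{u\ne v}|G(u)-G(v)|/\|u-v\|_2^{1/3}$ satisfies $\omega\ge N(0)$ and $\mathbb P(\omega>C\sqrt d)\le e^{-d}$. Moreover, $\sqrt{d/2}\le\mathbb EN(0)\le C\sqrt d$.*

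*(ii) For all $r,t\ge0$, $\ \mathbb P(|\psi(r)-\mathbb E\psi(r)|\ge t)\le2e^{-t^2/\pi}$.*

*(iii) $\mathbb P\big(\psi(0)-\psi(\sqrt d)\ge\beta\sqrt d\big)\ge0.99$.*

Part (iii) says that moving away from the true center lowers $N$ by a constant fraction of its size. The proof is in Appendix A.

### 2.4. Proof of Theorem 2.1

**Overview of the proof.** If we change the normal density on a thin slab around a hyperplane $u^\perp$, then $G_P$ hardly changes, but $f_P(u)$ can change by a constant factor. We can therefore prescribe the weights $f_P(u)$ in (6) for finitely many directions. We choose these directions almost orthogonal to $e_1$, with weights for which they alone determine the depth near its maximum. They constrain $z_1$ very weakly, so a slight tilt pushes the minimizer along $e_1$. The remaining directions stop this motion only at distance of order $\sqrt d$.

For subspaces $E_1,\ldots,E_J\subset e_1^\perp$ and $b\ge1$, put
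$$L(z)=\max\Big\{\max_{w\in S(e_1^\perp)}\big|G(w)-\tfrac12\langle z,w\rangle\big|,\ \max_{j\le J}\max_{w\in S(E_j)}\big|G(w)-b\langle z,w\rangle\big|\Big\}.$$
This function does not depend on $z_1$. Write $L_*=\min L$. The main estimate is the following lemma, proved in Appendix B.

**Lemma 2.3.** *There are absolute constants $c_0,C>0$ with the following property. For $d\ge C$, there exist deterministic $b\in[1,C]$ and mutually orthogonal subspaces $E_1,\ldots,E_J\subset e_1^\perp$, each of dimension at least $2$, such that with probability at least $1-C/d$, every $z\in\mathbb R^d$ satisfies*
$$|z_1|\le c_0\sqrt d\ \text{ and }\ L(z)\le L_*+1\quad\Longrightarrow\quad N(z)\le L_*-1.\tag{7}$$

For bounded $d$, Theorem 2.1 holds with $p=\gamma$ once $C$ is large enough. So we may assume that Lemma 2.3 applies. Let $T=\{z:|z_1|\le c_0\sqrt d\}$.

**Step 1: finitely many directions.** Choose a finite net of $S(e_1^\perp)$ and give its points weight $1/2$. Choose a finite net of each $S(E_j)$ and give its points weight $b$. List all these points as $w_1,\ldots,w_m$, with weights $f_1,\ldots,f_m$. We can arrange that $m>d$ and that no two points are collinear. Set
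$$\Lambda_0(z)=\max_{i\le m}|G(w_i)-f_i\langle z,w_i\rangle|\le L(z).$$

Let $\mathcal E$ be the event that (7) holds and that $\Lambda_0\ge L-\frac12$ on the ball $\{\|z\|_2\le2N(0)\}$. Since $G$ is continuous, sufficiently fine nets give $\mathbb P(\mathcal E)\ge1-C/d$. We claim that on $\mathcal E$,
$$z\in T\cap\arg\min\big(\max\{N,\Lambda_0\}\big)\quad\Longrightarrow\quad N(z)<\Lambda_0(z).\tag{8}$$

Applying (7) to a minimizer of $L$ in $e_1^\perp$ shows that the minimum of $\max\{N,\Lambda_0\}$ is at most $L_*$. Evaluating at the origin shows that it is also at most $N(0)$. Hence a point $z$ as in (8) has $\|z\|_2\le2N(0)$ and $L(z)\le\Lambda_0(z)+\frac12\le L_*+\frac12$. By (7),
$$N(z)\le L_*-1<L(z)-\tfrac12\le\Lambda_0(z).$$

**Step 2: tilting the directions.** Consider the polytope
$$\mathcal K=\Big\{\lambda\in\mathbb R^m:\ \sum_i|\lambda_i|\le1,\ \sum_i\lambda_if_iw_i=0\Big\}.$$
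It is symmetric, and it is not $\{0\}$ because $m>d$. Its vertices are therefore nonzero. Fix $a\in\mathbb R^m$ such that $\sum_i\lambda_if_ia_i\ne0$ at every vertex $\lambda$. For $x\in\mathbb R$ and $y\in e_1^\perp$, let
$$\widetilde\Lambda(x,y)=\max_i\big|G(w_i)-f_i(a_ix+\langle y,w_i\rangle)\big|.$$
Linear programming duality gives
$$\min\Lambda_0=\max_{\lambda\in\mathcal K}\sum_i\lambda_iG(w_i),\qquad\min\widetilde\Lambda=\max_{\lambda\in\mathcal K,\ \sum_i\lambda_if_ia_i=0}\ \sum_i\lambda_iG(w_i).$$

The functions $\mathrm{sign}\langle\cdot,w_i\rangle$ jump across distinct hyperplanes, so they are linearly independent in $L^2(\gamma)$. The covariance matrix of $(G(w_i))_{i\le m}$ is $\pi/2$ times their Gram matrix, so this vector has a density. Almost surely, the first maximum is then attained at a single point, which is a vertex of $\mathcal K$. That vertex is excluded from the second maximum. Thus
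$$\min\widetilde\Lambda<\min\Lambda_0\quad\text{almost surely.}\tag{9}$$

For $\tau>0$, define
$$u_i=\frac{w_i+\tau a_ie_1}{\sqrt{1+\tau^2a_i^2}},\qquad\Lambda_\tau(z)=\max_i|G(u_i)-f_i\langle z,u_i\rangle|,\qquad M^\tau=\max\{N,\Lambda_\tau\}.$$
As $\tau\to0$, we have $\Lambda_\tau\to\Lambda_0$ uniformly on balls. We also have $\Lambda_\tau(y+\tau^{-1}xe_1)\to\widetilde\Lambda(x,y)$, and therefore
$$\limsup_{\tau\to0}\ \min\Lambda_\tau\le\min\widetilde\Lambda.\tag{10}$$

Fix a realization in $\mathcal E$ for which (9) holds. Suppose that, along some sequence $\tau\to0$, the function $M^\tau$ has a minimizer $z^\tau\in T$. These points have norm at most $2N(0)$. Along a subsequence they converge to a point $z\in T$ that minimizes $\max\{N,\Lambda_0\}$.

By (8), $N(z^\tau)<\Lambda_\tau(z^\tau)$ for small $\tau$ in this subsequence. Then $z^\tau$ is a local minimizer of the convex function $\Lambda_\tau$, and hence a global one. Now (10) gives $\Lambda_0(z)\le\min\widetilde\Lambda$, which contradicts (9).

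Thus, almost surely on $\mathcal E$, the function $M^\tau$ has no minimizer in $T$ once $\tau$ is small enough. By Fatou's lemma, we can fix a deterministic $\tau>0$ such that
$$\mathbb P(T\cap\arg\min M^\tau\ne\emptyset)\le C/d.\tag{11}$$

**Step 3: the density.** For an integer $\ell\ge1$, let $\chi_i(x)=\exp(-\ell\langle x,u_i\rangle^2)$. Define
$$h_0=1,\qquad h_i=(1-\chi_i)h_{i-1}+\chi_if_i\quad(1\le i\le m),\qquad p_\ell=\frac{h_m\gamma}{\int h_m\gamma}.$$
The function $h_m$ is smooth and even, and takes values in $[1/2,b]$. It tends to $1$ almost everywhere as $\ell\to\infty$. By dominated convergence, $p_\ell$ has the three properties listed in the theorem for all large $\ell$. In particular it satisfies (4).

Let $P_\ell$ be the law with density $p_\ell$. We show that $M_{P_\ell}\Rightarrow M^\tau$.

The covariances of $G_{P_\ell}$ converge to those of $G$, and its increments have variance at most $C\angle(u,v)$. Hence $G_{P_\ell}$ converges to $G$ in distribution in $C(S^{d-1})$.

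Next, let $\xi_v$ be a standard normal vector in $v^\perp$. Then
$$f_{P_\ell}(v)=\frac{\mathbb Eh_m(\xi_v)}{\int h_m\gamma},\qquad\rho_i(v):=\mathbb E\chi_i(\xi_v)=\big(1+2\ell\sin^2\angle(u_i,v)\big)^{-1/2}.$$
For each $i$, the recursion gives $|h_m-1-(f_i-1)\chi_i|\le b\sum_{j\ne i}\chi_j$. The lines $\mathbb Ru_i$ are distinct. Taking $i$ to be the index of a line nearest to $v$, we get
$$f_{P_\ell}(v)=1+(f_i-1)\rho_i(v)+o(1)\quad\text{uniformly in }v.$$
This has three consequences:

- $f_{P_\ell}(u_i)\to f_i$ for each $i$;
- $f_{P_\ell}\to1$ uniformly outside any neighborhood of the points $\pm u_i$;
- near $\pm u_i$, the values of $f_{P_\ell}$ lie between $1$ and $f_i$, up to $o(1)$.

For every continuous odd function $\varphi$ on the sphere, it follows that
$$\max_v|\varphi(v)-f_{P_\ell}(v)\langle z,v\rangle|\ \to\ \max\Big\{\max_v|\varphi(v)-\langle z,v\rangle|,\ \max_i|\varphi(u_i)-f_i\langle z,u_i\rangle|\Big\}.$$
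The lower bound uses the first two facts. The upper bound uses the last two, together with the convexity of $f\mapsto|\varphi(v)-f\langle z,v\rangle|$. All these expressions are Lipschitz in $(\varphi,z)$, uniformly in $\ell$. The extended continuous mapping theorem therefore yields $M_{P_\ell}\Rightarrow M^\tau$.

Since $f_{P_\ell}\ge1/3$, the minimizers of $M_{P_\ell}$ have norm at most $6\max|G_{P_\ell}|$, so they are bounded in probability. By Lemma 2.1 and (11),
$$\mathbb P(T\cap\arg\min M_{P_\ell}\ne\emptyset)\le C/d$$
for all large $\ell$. Fix such an $\ell$ and put $p=p_\ell$. A second application of Lemma 2.1, now with (5) and (6), proves the theorem with $c=c_0$. ∎

**Remark 2.1.** For any $\varepsilon\in(0,1/2]$, the lower bound of Theorem 2.1 also holds for some law $(1-\varepsilon)N(0,I_d)+\varepsilon Q$ with $Q$ centrally symmetric, with constants independent of $\varepsilon$.

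To see this, let $Q$ be the law of $\frac{\varepsilon}{2(1-\varepsilon)}Y$, where $Y$ has density $\frac32(p_\ell-\gamma/3)$. The weight function of the mixture equals $3(1-\varepsilon)f_{P_\ell}$. Its Gaussian process still converges to $G$, because rescaling preserves halfspaces through the origin. So Step 3 applies, with limit $M^\tau(3(1-\varepsilon)z)$ and $c=c_0/3$.

## 3. Lower bounds under partial rotational symmetry

The example behind Theorem 2.2 is explicit. It consists of two independent blocks, each of them spherically symmetric.

**Theorem 3.1.** *There are absolute constants $K\ge1$ and $c>0$ such that the following holds. Let $1\le k\le d/(2K)$, $q=Kk/d$ and $V=\mathbb R^k\times\{0\}$. Let*
$$Z=(\xi,\sigma\zeta),\qquad\xi\sim N(0,I_k),\quad\zeta\sim N(0,I_{d-k}),$$
*where $\xi,\zeta,\sigma$ are independent. Here $\sigma=0$ with probability $q$, and otherwise $\sigma=U^2$ with $U$ uniform on $(0,1)$. Then*
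$$\liminf_{n\to\infty}\mathbb P\left(\widehat\mu_n^Z\in V,\ \|\widehat\mu_n^Z\|_2\ge c\sqrt{\frac dn}\right)\ge0.98.$$

Tukey's median of the first block alone has error of order $\sqrt{k/n}$. Appending an independent block raises the error in those same $k$ coordinates to order $\sqrt{d/n}$.

*Proof of Theorem 2.2.* **(i)** For every $Q\in\Gamma$, the vectors $Q\widehat\mu_n^Z$ and $\widehat\mu_n^Z$ have the same law. Averaging over $Q$ gives, for any $\rho>0$,
$$\mathbb E\Big[\|\Sigma^{1/2}\widehat\mu_n^Z\|_2^2\,I\{\|\widehat\mu_n^Z\|_2\le\rho\}\Big]=\mathbb E\Big[\langle\Sigma_\Gamma\widehat\mu_n^Z,\widehat\mu_n^Z\rangle\,I\{\|\widehat\mu_n^Z\|_2\le\rho\}\Big]\le\|\Sigma_\Gamma\|\rho^2.$$
Take $\rho$ from (5) with $t=3$, and apply Markov's inequality at level $1/20$.

**(ii)** We use an elementary small-ball bound. Let $g$ be standard normal, and let $A\ne0$ be positive semidefinite with eigenvalues $\lambda_i\,\mathrm{tr}(A)$. The exponential Markov inequality gives
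$$\mathbb P\big(\langle Ag,g\rangle\le s\,\mathrm{tr}(A)\big)\le e\prod_i(1+2\lambda_i/s)^{-1/2}\le e\sqrt{s/2}.\tag{12}$$

Let $V$ be the leading eigenspace of $\Sigma_\Gamma$, and let $k=\dim V$. Since $\Pi_V$ commutes with $\Gamma$, we have $\Gamma\subset O(V)\times O(V^\perp)$ and
$$\mathrm{tr}(\Sigma\Pi_V)=\mathrm{tr}(\Sigma_\Gamma\Pi_V)=k\|\Sigma_\Gamma\|.\tag{13}$$

If $k>d/(2K)$, take $Z\sim N(0,I_d)$. By translation equivariance, $\widehat\mu_n^Z$ is the sample mean plus a function of the residuals, and the two are independent. By the inequality of Anderson (1955), a shift cannot increase the centered Gaussian measure of a symmetric convex set. Together with (12), this shows that $n\|\Sigma^{1/2}\widehat\mu_n^Z\|_2^2\ge c\,\mathrm{tr}(\Sigma)$ with probability at least $0.9$. Finally, (13) gives $\mathrm{tr}(\Sigma)\ge d\|\Sigma_\Gamma\|/(2K)$.

If $k\le d/(2K)$, take the law of Theorem 3.1 on $V\oplus V^\perp$, and multiply its second block by $\sqrt{5/(1-q)}\le\sqrt{10}$. The resulting law is isotropic and $\Gamma$-invariant. Given $\sigma$, each projection $\langle Z,v\rangle$ is centered normal with variance at most $10$, and this variance is positive with probability at least $1/2$. This gives the sub-Gaussian bound. It also gives (4), since $\frac12(\Phi(s/\sqrt{10})-\frac12)\ge s/20$ for $s\le1$. So the law belongs to $\mathcal P(\Gamma)$.

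The rescaling fixes $V$ pointwise, so the conclusion of Theorem 3.1 still holds. Given that $\widehat\mu_n^Z\in V\setminus\{0\}$, its direction $u$ is uniform on $S(V)$. Write $u=g/\|g\|_2$ with $g$ standard normal in $V$. By (12), (13) and Markov's inequality for $\|g\|_2^2$, we have $\langle\Sigma u,u\rangle\ge c\|\Sigma_\Gamma\|$ with probability at least $0.95$. This proves (ii). ∎

*Proof of Theorem 3.1.* The idea is that the roughly $qn$ observations lying in $V$ determine the depth on $V$, up to an additive constant and a small error. Their own median has error of order $\sqrt{k/(qn)}=\sqrt{d/(Kn)}$.

**Step 1: reduction to $V$.** If $z\notin V$, the halfspace through $z$ with normal direction $\Pi_{V^\perp}z$ has probability at most $(1-q)/2$. Every closed halfspace through the origin has probability at least $1/2$. Since $\Delta_n\to0$, all deepest points lie in $V$ with probability tending to one. Condition (4) holds by the calculation above, so (5) applies.

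**Step 2: the limit on $V$.** Consider directions $v$ proportional to $(su,w)$, where $s\in(0,\infty)$, $u\in S^{k-1}$ and $w\in S^{d-k-1}$. They are dense in the sphere, and $v\mapsto P_nH(z,v)$ is upper semicontinuous. So they suffice to compute $D_n(z)$.

Put $\alpha_s=\arctan(s/\sigma)\in(0,\pi/2]$. For $y\in\mathbb R^k$, the event $Z\in H((y/\sqrt n,0),v)$ reads
$$\sin\alpha_s\,\langle\xi,u\rangle+\cos\alpha_s\,\langle\zeta,w\rangle\ \ge\ \sin\alpha_s\,\langle y,u\rangle/\sqrt n.$$
Given $\sigma$, the left side is standard normal. The event thus has conditional probability $\Phi(-\sin\alpha_s\langle y,u\rangle/\sqrt n)$. It differs from the event at $y=0$ by a set of probability at most $\|y\|_2/\sqrt n$.

Write $\mathbb E_U$ for the expectation with $\sigma=U^2$, and set
$$m(s)=\mathbb E_U\sin\alpha_s,\qquad a(s)=\mathbb E_U\alpha_s\ge m(s),\qquad v_U(s,u,w)=(u\sin\alpha_s,\ w\cos\alpha_s).$$
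Let $F$ be the centered Gaussian process with covariance
$$\mathbb EF(s,u,w)F(s',u',w')=\mathbb E_U\arcsin\big\langle v_U(s,u,w),v_U(s',u',w')\big\rangle.$$

At $y=0$, each of our halfspaces has conditional probability $1/2$ given $\sigma$. The covariance of two indicators is therefore the average of their conditional covariances. The argument for (6) now gives $M_n(\cdot,0)\Rightarrow M$, where
$$M(y)=\sup_{s,u,w}\Big\{\sqrt q\,G^{(k)}(u)-q\langle y,u\rangle+\sqrt{1-q}\,F(s,u,w)-(1-q)m(s)\langle y,u\rangle\Big\},$$
and $G^{(k)}$ is independent of $F$.

The process $F$ is a multiple of a Brownian bridge indexed by halfspaces, so it is uniformly continuous in its canonical metric. It therefore extends to $s=0$. There it does not depend on $u$, and it is a copy of $G^{(d-k)}(w)$. Let $S$ be its maximum at $s=0$. The next lemma, proved in Appendix C, shows that positive values of $s$ contribute very little.

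**Lemma 3.1.** *Let $k\le d/2$ and $c_1=1/160$. The nonnegative random variable*
$$\Delta=\sup_{s,u,w}\big\{F(s,u,w)+c_1\sqrt d\,a(s)\big\}-S$$
*satisfies $\mathbb E\Delta\le C_1k/\sqrt d$ for an absolute constant $C_1$.*

**Step 3: comparison with a $k$-dimensional problem.** Let $N_k$ be the function $N$ built from $G^{(k)}$. Letting $s\to0$ in the definition of $M$ gives
$$M(y)\ge\sqrt{1-q}\,S+\sqrt q\,N_k(\sqrt q\,y)\quad\text{for all }y.\tag{14}$$
In particular, $M$ tends to infinity at infinity. Since $m\le a$, we also have
$$M(y)\le\sqrt{1-q}\,S+\sqrt q\,N_k(\sqrt q\,y)+\Delta\quad\text{for }\|y\|_2\le c_1\sqrt d.\tag{15}$$

Take $K=\max\{c_1^{-2},(200C_1/\beta)^2\}$. By Lemma 2.2(iii), Lemma 3.1 and Markov's inequality, with probability at least $0.98$ both of the following hold:

- some $y_0$ with $\|y_0\|_2\le\sqrt{k/q}\le c_1\sqrt d$ satisfies $N_k(\sqrt q\,y_0)\le N_k(0)-\beta\sqrt k$;
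- $\Delta\le100C_1k/\sqrt d\le\frac\beta2\sqrt{qk}$.

On this event, let $\widehat y$ minimize $M$. Applying (14) at $\widehat y$ and (15) at $y_0$ gives
$$N_k(\sqrt q\,\widehat y)\le N_k(0)-\tfrac\beta2\sqrt k.$$
Since $N_k$ is $1$-Lipschitz, $\|\widehat y\|_2\ge\frac\beta2\sqrt{k/q}=\frac\beta2\sqrt{d/K}$. Step 1 and Lemma 2.1 complete the proof, with $c=\beta/(4\sqrt K)$. ∎

## 4. Discussion

Within the classes $\mathcal P(\Gamma)$, the equivariance argument of Minsker and Shen gives the best possible rate for every group $\Gamma$. Closeness to the normal law, in the sense of Theorem 2.1, does not improve on the rate (2). Three questions remain open.

First, our lower bounds are asymptotic in $n$. This suffices to rule out finite-sample inequalities such as (3), but we have not estimated the sample size at which the loss appears. The construction in Theorem 2.1 uses exponentially many slabs. *Can the full loss occur when $n$ is proportional to $d$?*

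Second, the ratio $p/\gamma$ in Theorem 2.1 is bounded by a large absolute constant. We do not know whether it can be made uniformly close to $1$.

Third, our constructions do not provide log-concave examples. *Does (3) hold when $Z$ is isotropic, centrally symmetric and log-concave?* By Theorem 2.1, a proof could not rest only on properties that survive bounded changes of density.

## Appendix A. Proof of Lemma 2.2

We use Dudley's entropy bound, Gaussian concentration, and the following form of the Sudakov–Fernique inequality (Vitale, 2000). Let $Y,Y'$ be bounded separable centered Gaussian processes with $\mathbb E(Y_s-Y_t)^2\le\mathbb E(Y'_s-Y'_t)^2$ for all $s,t$. Then
$$\mathbb E\sup_t(Y_t+h_t)\le\mathbb E\sup_t(Y'_t+h_t)$$
for every bounded deterministic function $h$.

The Taylor series $\arcsin x=\sum_{j\ge1}a_jx^j$ has $a_j\ge0$, $a_1=1$ and $\sum_j a_j=\pi/2$. Each kernel $\langle u,v\rangle^j$ is positive semidefinite (Schoenberg, 1942). So for any $j_0\ge3$ we can write
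$$G(v)=\langle g,v\rangle+G_1(v)+G_2(v)$$
with independent terms. Here $g\sim N(0,I_d)$, the process $G_1$ collects the degrees $2\le j\le j_0$, and $G_2$ collects the degrees $j>j_0$.

**(i)** In the canonical metric of $G$, the sphere is covered by $(C/s^2)^d$ balls of radius $s\le3$. Dudley's bound gives, for $0<h\le2$,
$$\mathbb E\sup_{\|u-v\|_2\le h}|G(u)-G(v)|\le C\sqrt{dh\log(C/h)}.$$
Summing over dyadic $h$ with weights $h^{-1/3}$ yields $\mathbb E\omega\le C\sqrt d$. The quotients defining $\omega$ have bounded variances, so the tail bound follows from concentration.

Oddness gives $2G(v)=G(v)-G(-v)\le2^{1/3}\omega$, and so $N(0)\le\omega$. Conditioning on $g$ and taking $v=g/\|g\|_2$ gives $\mathbb EN(0)\ge\mathbb E\|g\|_2\ge\sqrt{d/2}$.

**(ii)** The variable $\psi(r)$ is a $1$-Lipschitz function of $G$ in the uniform norm, and $\mathbb EG(v)^2=\pi/2$. Gaussian concentration gives the claim.

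**(iii)** The increments of $G_2$ are dominated by those of $G$. Its variance $\sum_{j>j_0}a_j$ tends to zero as $j_0\to\infty$. By Dudley's bound, we can fix an absolute $j_0$ such that $\mathbb E\max G_2\le\sqrt d/5$ for all $d$.

Put $G_0=\langle g,\cdot\rangle+G_1$ and $B=\sum_{j\le j_0}ja_j$. Since $1-x^j\le j(1-x)$ on $[-1,1]$,
$$\mathbb E\big(G_0(u)-G_0(v)\big)^2\le B\|u-v\|_2^2.$$
With $\lambda=\sqrt{1-1/B}<1$, it follows that
$$\mathbb E\big(G_1(u)-G_1(v)\big)^2=\mathbb E\big(G_0(u)-G_0(v)\big)^2-\|u-v\|_2^2\le\lambda^2\,\mathbb E\big(G_0(u)-G_0(v)\big)^2.$$
We have $N(g)=\max(G_1+G_2)$ and $\lambda G_0+G_2=\lambda G+(1-\lambda)G_2$. The Sudakov–Fernique inequality therefore gives
$$\mathbb EN(g)\le\mathbb E\max(\lambda G_0+G_2)\le\lambda\,\mathbb EN(0)+(1-\lambda)\sqrt d/5.$$
By (i), $\mathbb EN(0)-\mathbb EN(g)\ge(1-\lambda)\sqrt d/2$.

The variables $N(0)$, $N(g)$ and $\|g\|_2$ have variances bounded by an absolute constant. So for $d$ above an absolute constant $d_0$, with probability at least $0.99$ we have $\|g\|_2\le2\sqrt d$ and $N(0)-N(g)\ge(1-\lambda)\sqrt d/4$. By convexity,
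$$\psi(0)-\psi(\sqrt d)\ge N(0)-N(g/2)\ge(1-\lambda)\sqrt d/8.$$

It remains to treat $d\le d_0$. Let $\mathcal A$ be the set of minimizers of
$$z\mapsto\max_v\{G_1(v)+G_2(v)-\langle z,v\rangle\}.$$
This set is convex. It has empty interior, because moving from $z$ to $z-sv$, with $v$ a maximizing direction and $s>0$, strictly increases the function. Hence $\mathcal A$ has Lebesgue measure zero.

The origin minimizes $N$ exactly when $-g\in\mathcal A$. This has probability zero, since $g$ is independent of $\mathcal A$. By convexity, $\psi(0)>\psi(\sqrt d)$ almost surely. Decreasing $\beta$ covers these finitely many dimensions. ∎

## Appendix B. Proof of Lemma 2.3

We will choose a small absolute constant $\eta\in(0,1/5]$ at the end. In this appendix, $C$ does not depend on $\eta$. We assume that $d$ is large in terms of $\eta$, and call an event *likely* if its probability is at least $1-C'(\eta)/d$. Let $\bar\psi=\mathbb E\psi$.

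**Step 1: a scale on which $\psi$ is almost linear.** By convexity, $\kappa(r)=(\bar\psi(0)-\bar\psi(r))/r$ is nonincreasing. By Lemma 2.2(iii), it takes values in $[0.99\beta,1]$ for $0<r\le\sqrt d$. By the pigeonhole principle, there is an integer $1\le i\le\lceil1/\eta\rceil$ such that
$$R=2^{-i}\sqrt d\quad\text{satisfies}\quad\kappa(R)-\kappa(2R)\le\eta.$$
For this $R$,
$$\bar\psi(R)-\bar\psi(2R)\ge(0.99\beta-\eta)R,\qquad\tfrac12\big(\bar\psi(0)+\bar\psi(2R)\big)\le\bar\psi(R)+\eta R.$$
Since $R\le\sqrt d/2$ and $\bar\psi$ is $1$-Lipschitz, Lemma 2.2(i) gives
$$\sqrt d/5\le\bar\psi(R)\le C\sqrt d.\tag{16}$$

By Lemma 2.2(ii), it is likely that $|\psi(r)-\bar\psi(r)|\le\eta R$ for $r\in\{0,R,2R\}$. On this event, for small $\eta$,
$$\psi(R)-\psi(2R)\ge\tfrac12\beta R,\qquad\tfrac12\big(\psi(0)+\psi(2R)\big)\le\psi(R)+3\eta R.\tag{17}$$

**Step 2: a primal and a dual optimizer.** Choose $y_*$ with $\|y_*\|_2\le R$ and $N(2y_*)=\psi(2R)$. Convexity and (17) give
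$$N(y_*)\le\psi(R)+3\eta R.\tag{18}$$
The minimax theorem shows that
$$\psi(r)=\max_\nu\Big\{\int G\,d\nu-r\Big\|\int v\,d\nu(v)\Big\|_2\Big\},$$
where $\nu$ ranges over probability measures on $S^{d-1}$. Let $\nu$ be a maximizer for $r=R$, and let $\bar v$ be its barycenter. Using the same $\nu$ at $r=2R$ gives $\psi(2R)\ge\psi(R)-R\|\bar v\|_2$. So $\|\bar v\|_2\ge\beta/2$ by (17).

Choose $y_*$ and $\nu$ measurably, and apply an independent Haar-distributed orthogonal map to the triple $(G,y_*,\nu)$. This preserves the law of $G$ and all the properties above. We may therefore assume that the law of the triple is orthogonally invariant.

**Step 3: projection to the equator.** For $v\in S^{d-1}$, let $v^\circ$ be a nearest point of $S(e_1^\perp)$. Then $\|v-v^\circ\|_2^2\le2v_1^2$. By invariance, $\mathbb E\int v_1^2\,d\nu=1/d$. Markov's inequality, Jensen's inequality and Lemma 2.2(i) show that the following bounds are likely:
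$$\int|G(v)-G(v^\circ)|\,d\nu\le\omega\Big(2\int v_1^2\,d\nu\Big)^{1/6}\le\eta R,\qquad\int\|v-v^\circ\|_2\,d\nu\le\eta.$$

Put $\bar w=\int v^\circ\,d\nu\in e_1^\perp$. For small $\eta$, we have $\beta/4\le\|\bar w\|_2\le1$. Define
$$L_1(y)=\max_{w\in S(e_1^\perp)}\{G(w)-\langle y,w\rangle\}.$$
Bounding this maximum from below by an average gives, for every $y\in\mathbb R^d$,
$$N(y)\ge L_1(y)\ge\psi(R)-2\eta R+R\|\bar w\|_2-\langle y,\bar w\rangle.\tag{19}$$

**Step 4: the subspaces and the weight.** Let $J=\lceil\eta^{-2}\rceil$. Split $e_1^\perp$ into orthogonal subspaces $E_1,\ldots,E_J$ whose dimensions differ by at most one. Set
$$b=\frac{\sqrt J\,\bar\psi(R)}{2R}.$$
By (16), $b\ge\sqrt J/5\ge1$, and $b$ is bounded above in terms of $\eta$ alone. We have $L(2y)=\max\{L_1(y),L_2(y)\}$, where
$$L_2(y)=\max_j\max_{w\in S(E_j)}|G(w)-2b\langle y,w\rangle|.$$

Apply Lemma 2.2(i) in each $E_j$. It is likely that $|G|\le C\sqrt{d/J}\le C\eta\bar\psi(R)$ on all the spheres $S(E_j)$. In that case, for every $y$,
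$$\left|\frac{L_2(y)}{\bar\psi(R)}-\frac{\sqrt J}R\max_j\|\Pi_{E_j}y\|_2\right|\le C\eta.\tag{20}$$
The law of $y_*$ is orthogonally invariant. By Chebyshev's inequality, it is also likely that
$$\max_j\|\Pi_{E_j}y_*\|_2\le(1+\eta)R/\sqrt J.\tag{21}$$

**Step 5: locating the near-minimizers of $L$.** Work on the intersection of the likely events above. Take $y=(1-C_2\eta)y_*$, with $C_2$ a sufficiently large absolute constant. By (20) and (21), $L_2(y)\le\bar\psi(R)\le\psi(R)+\eta R$. By (18), $L_1(y)\le N(y)\le\psi(R)+C\eta R$. Hence
$$L_*\le\psi(R)+C\eta R.\tag{22}$$

Now let $y$ be any point with $L(2y)\le L_*+\eta R$, and let $y'=\Pi_{e_1^\perp}y$. By (16), (20) and (22), each $\|\Pi_{E_j}y\|_2$ is at most $(1+C\eta)R/\sqrt J$. Therefore
$$\|y'\|_2\le(1+C\eta)R.\tag{23}$$
Applying (19) and (23) to an exact minimizer gives
$$L_*\ge\psi(R)-C\eta R.\tag{24}$$

Let $u=\bar w/\|\bar w\|_2$. From (19), (22) and $\|\bar w\|_2\ge\beta/4$, we get $\langle y',u\rangle\ge(1-C\eta)R$. Together with (23), this yields
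$$\|y'-Ru\|_2^2=\|y'\|_2^2-2R\langle y',u\rangle+R^2\le C\eta R^2.$$
The same computation applies to $y_*$, using (18), (19) and $\|y_*\|_2\le R$. Hence $\|y'-y_*\|_2\le C\sqrt\eta\,R$.

Put $z=2y$. Since $N$ is $1$-Lipschitz and $N(2y_*)=\psi(2R)$, the bounds (17) and (24) give
$$N(z)\le\psi(2R)+|z_1|+C\sqrt\eta\,R\le L_*-\tfrac12\beta R+|z_1|+C\sqrt\eta\,R.$$

Fix $\eta$ small enough for all the preceding steps and for the last term to be at most $\beta R/8$. Let $c_0=2^{-\lceil1/\eta\rceil}\beta/8$, so that $c_0\sqrt d\le\beta R/8$. We have shown that
$$|z_1|\le c_0\sqrt d\ \text{ and }\ L(z)\le L_*+\eta R\quad\Longrightarrow\quad N(z)\le L_*-\beta R/4.$$
For large $d$, both $\eta R$ and $\beta R/4$ exceed $1$, and (7) follows. ∎

## Appendix C. Proof of Lemma 3.1

Let $\varrho(s)=\mathbb E_U\cos\alpha_s$. The function $a$ is increasing and $\varrho$ is decreasing.

**Step 1: a comparison process.** Let $s\le s'$. Pass from $v_U(s,u,w)$ to $v_U(s',u',w')$ by changing first $u$, then $s$, then $w$. We use the triangle inequality for angles, together with $\arcsin(\lambda x)\le\lambda\arcsin x$ for $\lambda,x\in[0,1]$. This gives
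$$\angle\big(v_U(s,u,w),v_U(s',u',w')\big)\le\sin\alpha_s\,\angle(u,u')+(\alpha_{s'}-\alpha_s)+\cos\alpha_{s'}\,\angle(w,w').$$
The corresponding increment of $F$ therefore has variance at most
$$2a(s)\angle(u,u')+2\big(a(s')-a(s)\big)+2\varrho(s')\angle(w,w').\tag{25}$$

Let $G'$ and $G''$ be copies of $G^{(k)}$ and $G^{(d-k)}$, and let $W$ be a standard Brownian motion, all three independent. Define
$$\widetilde F(s,u,w)=\sqrt{a(s)}\,G'(u)+\sqrt2\,W(a(s))+\sqrt{\varrho(s)}\,G''(w).$$
For $x,x'\ge0$,
$$\mathbb E\big(xG(u)-x'G(u')\big)^2=\tfrac\pi2(x-x')^2+2xx'\angle(u,u')\ge2\min(x,x')^2\angle(u,u').$$
So the increments of $\widetilde F$ have variance at least (25), and the Sudakov–Fernique inequality applies to $F$ and $\widetilde F$.

**Step 2: the cost of increasing $s$.** We claim that $1-\varrho(s)\ge a(s)/10$. Let $s\le1$. On the event $U\le\sqrt s$ we have $\alpha_s\ge\pi/4$, and always $\alpha_s\le\min(\pi/2,s/U^2)$. Thus
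$$1-\varrho(s)\ge(1-2^{-1/2})\sqrt s,\qquad a(s)\le\frac\pi2\sqrt s+\int_{\sqrt s}^1\frac s{x^2}\,dx\le\Big(\frac\pi2+1\Big)\sqrt s.$$
For $s\ge1$, we have $1-\varrho(s)\ge1-2^{-1/2}$ and $a(s)\le\pi/2$. The claim follows in both cases. Consequently $\sqrt{\varrho(s)}\le1-a(s)/20$.

**Step 3: conclusion.** Put $S'=\max G'$ and $S''=\max G''$. Both are nonnegative, and $\mathbb ES''=\mathbb ES$. By Steps 1 and 2,
$$\mathbb E\Delta\le\mathbb E\sup_{0\le x\le\pi/2}\Big\{\sqrt x\,S'+\sqrt2\,W(x)-\frac{xS''}{20}+c_1\sqrt d\,x\Big\}.$$

By Lemma 2.2, $\mathbb E(S')^2\le Ck$ and $\mathbb ES''\ge\sqrt d/2$. Moreover, the event $\{S''<\sqrt d/4\}$ has probability at most $2e^{-d/(16\pi)}$. This event is independent of $(S',W)$, so it contributes at most $C\sqrt d\,e^{-d/(16\pi)}\le C/\sqrt d$ to the expectation.

On its complement, $S''/20\ge2c_1\sqrt d$, and the supremum is at most
$$\sup_{x\ge0}\Big\{\sqrt x\,S'-\tfrac12c_1\sqrt d\,x\Big\}+\sup_{x\ge0}\Big\{\sqrt2\,W(x)-\tfrac12c_1\sqrt d\,x\Big\}.$$
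The first term equals $(S')^2/(2c_1\sqrt d)$. The second is exponentially distributed with mean $2/(c_1\sqrt d)$. Taking expectations gives $\mathbb E\Delta\le C_1k/\sqrt d$. ∎
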